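# Longer Lists, Sharper Edges: Revealed versus Hidden Lotteries with More Than One Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a school district tell students their lottery numbers before they apply? Naghizadeh and Wang studied this question when each student lists one school. In that case all equilibria of the hidden lottery have the same match rate and welfare, revealing costs at most a logarithmic factor in match rate, and hiding costs at most a polylogarithmic factor in welfare. They left longer lists open. We analyze every list length $L$ in their finite market with $n$ students, and find that only the match rate guarantee survives. The worst-case factor lost in match rate by revealing is bounded independently of $n$, and it equals $2^{L/2}$ up to factors polynomial in $L$. The other two conclusions fail at $L=2$. Two strict equilibria of one hidden lottery can match $O(1)$ and $\Omega(n)$ students. Hiding can cost a factor $n^{\theta_L-o(1)}$ in welfare, where $\theta_2=1/4$ and $\theta_L$ converges exponentially fast to $1/2$, the largest exponent possible. The main tool is an entropy inequality that bounds how many applications a serial dictatorship can absorb, however the availabilities of schools are correlated.

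## 1 Introduction

School districts commonly limit how many schools a student may list, and they break ties by lottery. A student who knows her lottery number can aim her short list at schools within her reach, but so can her competitors. New York City has disclosed these numbers since 2022, and other districts must decide whether to follow.

Naghizadeh and Wang [1] gave a worst-case comparison of the two policies under heterogeneous preferences. Their comparison theorems concern lists of length $L=1$, whereas the districts they discuss allow 12 or 20 schools. For longer lists they simulate a two-tier mean-field model, and they name a theory for $L>1$ as their first open problem.

Longer lists change the nature of the problem. With one application, a school is summarized by its admission probability, and congestion at one school pushes students toward the others. With two, a backup matters only when the first choice is full. Best responses then depend on the joint distribution of available seats, and applications can reinforce each other.

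We prove the following results.

- **Multiple equilibria.** For every $L\ge2$, two strict equilibria of the hidden lottery can differ by a factor $\Theta(n)$ in match rate, or by $\Theta(n)$ in social welfare (Theorem 1).
- **Match rate.** In every economy, hiding the lottery improves the match rate by a factor of at most $O(L^3 2^{L/2})$. A factor $\Omega(2^{L/2}/L)$ is attained (Theorem 2).
- **Social welfare.** For every $L\ge2$, revealing the lottery can improve welfare by a polynomial factor. The exponent is at least $1/4$ for $L=2$ and exceeds $0.46$ for $L=12$. No change of policy gains more than a factor $5\sqrt n$ (Theorem 3).

| Worst-case ratio | $L=1$, from [1] | Fixed $L\ge2$ |
|---|---|---|
| Match rate, two hidden equilibria | $1$ | $\Theta(n)$ |
| Match rate, hidden over revealed | $O(\log n)$ | $2^{L/2\pm O(\log L)}$ |
| Welfare, hidden over revealed | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
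| Welfare, revealed over hidden | $O(\log^2 n)$ | between $n^{\theta_L-o(1)}$ and $5\sqrt n$ |

These worst-case results have two policy implications.

- With one application, hiding is nearly safe for welfare, and steering students between equilibria achieves nothing. Neither conclusion extends to the list lengths used in practice.
- Revealing has a guarantee on access for every list length, and this guarantee does not weaken as the market grows. Large losses of access require extreme preference intensities (Proposition 1).

## 2 Related work

**Disclosing priorities.** The closest work is [1]. Our Lemma 2 plays the role of its comparison between revealed and hidden flows, and our welfare constructions build on its common-rare economy. Huang and Zhang [2] show that revealing improves the match rate under a common ranking of schools. Artemov and Pan [3] study how disclosing priorities affects students' incentives to learn about schools.

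**Short lists.** Haeringer and Klijn [4] study constrained school choice with complete information. Beyhaghi, Saban and Tardos [5] prove that the symmetric equilibrium is unique in a two-tier large market. Gimbert, Mathieu and Mauras [6] find multiple Bayesian equilibria when schools have their own preferences. In our model all schools follow one lottery. A single applicant's choice of list is studied in [7, 8].

**Welfare in one-sided matching.** The order $\sqrt n$ is the known worst case for random priority with unit-sum valuations [9, 10]. Theorem 3(a) adapts those arguments, together with the imitation argument of Abdulkadiroğlu, Che and Yasuda [11].

**Techniques.** Lemma 1 uses Marton's sequential coupling [12], applied to many conditioned laws at once. The doubly exponential decay across layers in our constructions is familiar from multilevel hashing [13].

## 3 Problem formulation

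There are $n\ge2$ students and $n$ schools, each with one seat. Students draw types independently from a finite set, with prior $p_t>0$. Type $t$ has valuations $v_{tj}\ge0$ with $\sum_j v_{tj}=1$, and being unmatched is worth $0$. School $j$ is *acceptable* to type $t$ if $v_{tj}>0$. In constructions we give valuations before normalization.

Each student submits an ordered list of at most $L\le n$ acceptable schools. Students are indexed by a uniformly random lottery number $r\in[n]$. In this order, each receives the first available school on her list.

An information policy partitions $[n]$ into blocks and tells each student her block. The *hidden* lottery (H) has one block, and the *revealed* lottery (R) has $n$.

In [1], valuations are strictly positive and lists have exactly $L$ entries. Every equilibrium of that game is an equilibrium here, so our upper bounds apply to it. Our lower bounds apply to it as well, by Lemma 4 and the last step of Appendix C.1.

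### 3.1 Equilibrium strategies

Let $G_r$ be the set of schools filled by students $1,\dots,r-1$. A student faces the random set $G=G_r$, with $r$ uniform in her block. A list with entry set $S$ gives her at most
$$U(S)=\mathbb E\Big[\max_{j\in S\setminus G}v_{tj}\Big],$$
where an empty maximum is $0$. Sorting by value attains this bound. Hence a best response maximizes $U$, and it almost surely yields a most valuable available entry.

*Equilibrium* means symmetric Bayesian Nash equilibrium, possibly mixed. One always exists, since the game is finite and symmetric.

### 3.2 Matching outcomes under information policies

The match number $\mathrm{MN}$ is the expected number of matched students, and the match rate is $\mathrm{MR}=\mathrm{MN}/n$. Social welfare $\mathrm{SW}$ is the expected total valuation obtained. For policies I and J, let $\mathrm{MR}^*_{\mathrm{I/J}}(n,L)$ be the supremum of $\mathrm{MR}^{\mathrm I}/\mathrm{MR}^{\mathrm J}$ over economies, and define $\mathrm{SW}^*_{\mathrm{I/J}}(n,L)$ in the same way.

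Our bounds on these ratios hold under any equilibrium selection. The upper bounds cover all pairs of equilibria. The lower bounds come from economies in which every pair shows the gap.

### 3.3 Illustrative example

**Example 1.** Let $L=2$, let $n$ be large, and hide the lottery. Only three schools are acceptable to anyone.

| | school $a$ | school $b$ | school $c$ | prior |
|---|---|---|---|---|
| type 1 | 1 | 0 | 0 | 0.74 |
| type 2 | 0 | 0 | 1 | 0.25 |
| type 3 | 108 | 100 | 90 | 0.01 |

It is an equilibrium for type 3 to list $(a,b)$. It is also an equilibrium for type 3 to list $(b,c)$. Appendix B gives the calculation.

When the others list $(a,b)$, school $b$ cannot fill before $a$ does. It is then rarely full while $c$ is open, so a backup is worth little. When the others list $(b,c)$, school $b$ fills earlier and the backup becomes worthwhile. Using a backup thus creates the need for one.

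## 4 Theoretical results

Implicit constants may depend on $L$ and $\theta$ in Theorems 1 and 3. In Theorem 2 they are absolute.

### 4.1 Multiple equilibria

**Theorem 1.** *Fix $L\ge2$, and let $n$ be sufficiently large.*

*(a) Some economy has two strict hidden equilibria, one with $\mathrm{MN}\le L+2$ and one with $\mathrm{MN}=\Omega(n)$.*

*(b) Some economy has two strict hidden equilibria whose social welfare differs by $\Omega(n)$.*

Both orders are the largest possible. The proof, in Appendix C.1, adds students whose decision to list a safety school depends on which equilibrium of Example 1 is played.

### 4.2 Comparison of revealed versus hidden lotteries

#### 4.2.1 Ratio of match rate

Revealing can gain a factor $n/L$. To see this, take a single type that values each school $2n$ times as much as the next. Under the hidden lottery everyone lists the top $L$ schools, and under the revealed lottery everyone is matched. Our main result concerns the other direction.

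**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For all $n$ and $L$,*
$$\mathrm{MR}^*_{\mathrm{H/R}}(n,L)\le C\min\{L^3\,2^{L/2},\ L^2\log n\}.$$

*(b) For every $L$, and all $n$ sufficiently large in terms of $L$,*
$$\mathrm{MR}^*_{\mathrm{H/R}}(n,L)\ge c\,2^{L/2}/L.$$

The proof is in Appendices C.2 and C.3. The case $L=1$ confirms the conjecture in [1] that the logarithm in its match rate bound can be removed.

Revealing loses matches when students give up a safety school for a long shot. A student who declined the long shot under the hidden lottery can still value it enormously, provided it was almost never open when her other choices were full. With $L-1$ other choices, that event can have probability $\exp(-\Theta(2^L))$. Under the revealed lottery, the long shot then attracts about $2^L$ futile applications. Arranging this requires other students, whose own matches count toward the revealed match rate. Balancing the two effects gives $2^{L/2}$.

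The next result shows that extreme valuations are necessary for such a loss.

**Proposition 1.** *Suppose the positive valuations of each type lie within a factor $V$ of each other. Let $\mathrm{OPT}$ be the expected size of a maximum matching of students to acceptable schools. For every $L$, every revealed equilibrium satisfies*
$$\mathrm{MN}^{\mathrm R}\ge \frac{\mathrm{OPT}}{12+14\ln(4V)}.$$

The proof is in Appendix C.4.

#### 4.2.2 Ratio of social welfare

Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers. For $L\ge2$, put $d=\max\{1,L-2\}$, and let $\theta_L\in(0,1/2)$ be the unique solution of
$$\sum_{i=1}^d\min\{f_i(1-2\theta),\,1\}=(d+1)\theta. \tag{1}$$
For example, $\theta_2=\theta_3=1/4$, $\theta_5=1/3$ and $\theta_{12}=36/77$. For $d\ge2$, the left side exceeds the right when $1-2\theta=1/f_{\lfloor d/2\rfloor}$. Hence $1-2\theta_L\le1/f_{\lfloor d/2\rfloor}$, which is exponentially small in $L$.

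**Theorem 3.**

*(a) For all $n$, $L$ and information policies, every equilibrium attains at least a $1/(5\sqrt n)$ fraction of the expected optimal welfare.*

*(b) For fixed $L$, we have $\mathrm{SW}^*_{\mathrm{H/R}}(n,L)=\Theta(\sqrt n)$.*

*(c) For fixed $L\ge2$ and $0<\theta<\theta_L$, we have $\mathrm{SW}^*_{\mathrm{R/H}}(n,L)=\Omega(n^\theta)$.*

The proof is in Appendix C.5. Parts (a) and (b) extend known arguments, and the new phenomenon is part (c).

Part (c) uses cautious students, who care mostly about being placed and only slightly prefer a scarce school. Under the hidden lottery their ordinary options are so secure that they spend a spare slot on the scarce school, displacing students who value it highly. Under the revealed lottery other applicants move into those ordinary options. The cautious students then use the spare slot as insurance, and the scarce seats remain open.

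## 5 Conclusion and discussion

A second application destroys both the equivalence of hidden equilibria and the polylogarithmic welfare guarantee of hiding. The match rate guarantee of revealing persists at every list length, in a form independent of market size.

**Open problems.** We have not determined the exact exponent of $\mathrm{SW}^*_{\mathrm{R/H}}$ for any fixed $L\ge2$. It lies in $[\theta_L,1/2]$. The two bounds in Theorem 2 differ by a factor $O(L^4)$, and its constants are too loose to be informative at $L=12$. Larger capacities and school-specific priorities also remain open.

## Appendix A. Notation and preliminaries

Write $\alpha_{rj}=\mathbb P(j\notin G_r)$ for $1\le r\le n+1$. Under the hidden lottery, write $\alpha^{\mathrm H}_j=\mathbb P(j\notin G)$. The *mass* of a set of types or hidden lists is $n$ times its probability. Let $\lambda_j$ be the mass of hidden lists containing $j$. We use three elementary facts.

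**(F1)** *Deleting students from a sequence of lists can only shrink the filled set at each stage.* Suppose a list is processed from two filled sets $G\subseteq G'$. If it takes $j\notin G'$ from $G$, then its earlier entries lie in $G'$, so it also takes $j$ from $G'$. The inclusion therefore persists.

**(F2)** *A list played in a hidden equilibrium is sorted by value. If it is shorter than $L$, it contains every acceptable school.* Indeed, all earlier students may have submitted the same list. So each initial segment with fewer than $n$ entries equals $G$ with positive probability.

**(F3)** *We have $\alpha_j^{\mathrm H}\ge1/(1+\lambda_j)$.* School $j$ is available to a student who precedes everyone else listing it. Jensen's inequality gives the bound, as in [1].

### A.1 How many applications a market can absorb

Fix a strategy profile with match number $M$, and let
$$F=\{k:\alpha_{n+1,k}<1/2\}.$$
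Then $|F|\le2M$.

**Lemma 1.** *Choose numbers $A_k\ge0$ for $k\in F$. Call school $k$ live at $r$ if $k\notin F$ or $\alpha_{rk}\ge e^{-A_k}$. The expected number of students who list a school that is live at their lottery number is at most*
$$6M+7\sum_{k\in F}A_k.$$

*Proof.* A student who lists a school outside $F$ is matched with probability at least $1/2$. The expected number of such students is therefore at most $2M$. Call any other student who lists a live school *relevant*, and let $Z$ be the expected number of relevant students. It suffices to show $Z\le2|F|+7\sum_kA_k$.

The lists $(S_1,\dots,S_n)$ have a product law $P=\prod_rP_r$. For $k\in F$, let $\tau_k\in[n]$ be the last number at which $k$ is live. Let $Q^k$ be $P$ conditioned on $k\notin G_{\tau_k}$. Then $\mathrm{KL}(Q^k\|P)=\ln(1/\alpha_{\tau_kk})\le A_k$.

We construct $S\sim P$ and all the sequences $Y^k\sim Q^k$ together, one student at a time. At step $r$, let $Q_r^k$ be the conditional law of $Y_r^k$ given $Y^k_1,\dots,Y^k_{r-1}$. Independently of the past, draw $S_r\sim P_r$ and one uniform variable $\xi_r\in[0,1]$, shared by all $k$. Set $Y_r^k=S_r$ if
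$$\xi_r\le Q_r^k(S_r)/P_r(S_r).$$
Otherwise draw $Y_r^k$ from the law proportional to $(Q_r^k-P_r)_+$. This gives $Y^k$ the law $Q^k$.

*Keep* student $r$ if she is relevant in $S$, if $\xi_r\le1/2$, and if $Q_r^k(S_r)\ge P_r(S_r)/2$ for every $k$. A kept student appears, at the same position, in every $Y^k$.

Run the mechanism on the kept students alone. A kept student $r$ lists some $k$ with $r\le\tau_k$. This school is available at $r$ in $Y^k$, so by (F1) it is available to her in the kept run. Thus every kept student is matched in that run. Their lists lie in $F$, so at most $|F|$ students are kept.

The function $\phi(u)=u\ln u-u+1$ is nonnegative, and it exceeds $1/7$ on $[0,1/2]$. Since $\mathrm{KL}(Q_r^k\|P_r)=\mathbb E_{P_r}\phi(Q_r^k/P_r)$, we have
$$P_r\{Q_r^k<P_r/2\}\le7\,\mathrm{KL}(Q_r^k\|P_r).$$
By the chain rule, the expected divergences sum over $r$ to at most $A_k$. A union bound over $k$ now gives
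$$|F|\ge\mathbb E[\text{number kept}]\ge\tfrac12\Big(Z-7\sum_kA_k\Big).\qquad\square$$

### A.2 Connection between revealed and hidden lotteries

Fix one equilibrium of each policy. Here and in Appendix C.2, $\alpha_{rj}$, $M$ and $F$ refer to the revealed equilibrium. Note that $M\ge1$.

For a hidden list $S$, let $S^\circ$ be its longest initial segment that lies in $F$ and has at most $L-1$ entries. For $k\notin S$, define
$$\sigma(S,k)=\mathbb P^{\mathrm H}(S^\circ\subseteq G,\ k\notin G).$$

**Lemma 2.** *Suppose type $t$ plays $S$ with positive probability under the hidden lottery. Let $j$ be an entry of $S$ whose predecessors all lie in $F$, and suppose $\alpha_{rj}>0$. Then every revealed best response of type $t$ at number $r$ contains a school $k$ satisfying one of the following:*

- $\alpha_{rk}\ge\alpha_{rj}/(2L)$;
- $k\notin S$ *and* $\alpha_{rk}\ge\alpha_{rj}\,\sigma(S,k)/2$.

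*Proof.* Let $S'$ be the best response. If it matches the student with probability at least $\alpha_{rj}/2$, the first alternative holds by a union bound.

Otherwise $\mathbb P(j\notin G_r,\ S'\subseteq G_r)>\alpha_{rj}/2$. Then $j\notin S'$, and $|S'|=L$ because adding $j$ would help. So there is some $k\in S'\setminus S$. Replacing $k$ by $j$ is not profitable, which gives
$$v_{tk}\alpha_{rk}\ge v_{tj}\alpha_{rj}/2.$$
Let $B\subseteq S^\circ$ be the set of predecessors of $j$. By (F2) and optimality under the hidden lottery,
$$U(B)+v_{tj}\ge U(S)\ge U(B\cup\{k\})\ge U(B)+v_{tk}\,\sigma(S,k).$$
Combining the two displays gives the second alternative. $\square$

### A.3 Construction of economies

Let $p_{\min}$ be the smallest prior. Call $z_1,\dots,z_e$, with $e\le L$, *dominant schools* of type $t$ if two conditions hold:

- type $t$ values each $z_i$ more than $np_{\min}^{-n}$ times as much as any school outside $\{z_1,\dots,z_i\}$;
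- some other type accepts none of them.

**Lemma 3.** *In every hidden or revealed equilibrium, a student receives her first available dominant school whenever there is one. She lists all $e$ of them, except possibly when her revealed number is below $e$.*

*Proof.* We show by induction on $i$ that she lists $z_i$ under the hidden lottery, and at every revealed number $r\ge i$.

Consider the event that students $1,\dots,i-1$ have type $t$, and that everyone else ahead of her accepts none of $z_1,\dots,z_e$. Under the hidden lottery, also require $r=i$. This event has probability at least $p_{\min}^n/n$. On it, $z_i$ is her best available school, by induction. Hence $\{z_1,\dots,z_i\}$ is better than every list omitting $z_i$.

Finally, at a number $r<e$, one of $z_1,\dots,z_r$ is always available. $\square$

**Lemma 4.** *Let $\mathcal E$ be an economy in which at least $L$ schools are unacceptable to all types, and let $\epsilon>0$. There is an economy with strictly positive valuations that has the following property. Each of its hidden (revealed) equilibria is within $\epsilon$ in welfare, and within $L+\epsilon$ in match number, of a hidden (revealed) equilibrium of $\mathcal E$.*

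*Proof.* Designate $L$ unused schools as *sinks*. For small $\eta>0$, put $\kappa=(\eta/n)^n/n$ and $\zeta=\eta\kappa/2$. Give each original type value $\eta$ for the sinks and $\zeta$ for its other unacceptable schools. Add $n$ equally likely types of total prior $\eta$, where the $j$th values school $j$ at $1$ and all others at $\zeta$. Renormalize.

The $j$th new type always lists $j$, and every set of $r-1$ schools equals $G_r$ with probability at least $(\eta/n)^n$. Under the hidden lottery this follows from $\alpha^{\mathrm H}_j\ge1/n$. Under the revealed lottery, the two statements follow together by induction on $r$.

Suppose a best response $S$ of an original type contains an entry of value $\zeta$. Let $S^+$ consist of its entries of higher value, and let $s$ be an unlisted sink. If her block contains a number $r>|S^+|$, then
$$U(S^+\cup\{s\})\ge U(S^+)+\kappa\eta>U(S),$$
a contradiction. So some entry of $S^+$ is always available, and she never obtains an entry of value $\zeta$.

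An original type obtains a sink only when none of its originally acceptable entries is available. Deleting the sinks and the entries of value $\zeta$ from the original types' lists therefore removes at most $L$ matches, and it leaves an $o(1)$-equilibrium of $\mathcal E$ as $\eta\to0$. Every limit point of these profiles is an equilibrium of $\mathcal E$. Compactness completes the proof. $\square$

## Appendix B. Derivations for Example 1

The filled set is an absorbing Markov chain. As $n\to\infty$, $n$ times the probability of facing a transient state tends to the expected number of steps spent in it. This gives the following limits of $nU$ for type 3.

If type 3 lists $(a,b)$, then
$$nU(a,b)\to\frac{108}{0.75}+\frac{100}{0.01}=10144,$$
$$nU(b,c)\to100\Big(\frac1{0.75}+\frac1{0.01}\Big)+90\cdot0.75\cdot\frac{0.01}{0.26}\cdot\frac1{0.25}<10143.8.$$

If type 3 lists $(b,c)$, then
$$nU(b,c)\to\frac{100}{0.01}+90\cdot\frac{0.01}{0.26}\cdot\frac1{0.26}>10013.3,$$
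$$nU(a,b)\to\frac{108}{0.74}+100\cdot\frac{0.74}{0.75}\cdot\frac1{0.01}<10012.7.$$

In both cases $nU(a,c)\le108/0.74+90/0.25<600$. So both profiles are equilibria for large $n$.

The expected number of steps with $a$ filled and $b$ available is $100$ in the first equilibrium. In the second it is $100\cdot74/75<98.7$.

## Appendix C. Proofs

### C.1 Proof of Theorem 1

**Part (a).** Fix a small constant $\epsilon>0$. Add $\lfloor n/2\rfloor$ safety schools to Example 1. For each safety school $h$, add an *observer* type of prior $\epsilon/n$, with values $1000$ for $a$, $1$ for $b$, and $99/n$ for $h$. Scale the original priors down proportionally. Give types 1 and 2 a common second school of small value.

Consider two profiles:

- in profile I, type 3 and the observers list $(a,b)$;
- in profile II, type 3 lists $(b,c)$ and the observers list $(a,h)$.

As $\epsilon\to0$, the chain on $\{a,b,c\}$ converges to the corresponding chain of Appendix B. So type 3 still best-responds.

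For an observer, the list $(b,h)$ gives $nU<300$, while $a$ alone gives at least $1000$. After $a$, listing $h$ adds between $99(1-2\epsilon)-o(1)$ and $99$ to $nU$. Listing $b$ adds about $100$ in profile I and less than $98.8$ in profile II. Hence both profiles are equilibria.

For $L>2$, place $L-2$ common schools at the top of every type's ranking, with sufficiently large constant gaps in value. Each is the best available school with probability at least $1/n$, so everyone lists them. They fill first, and the comparisons above are unchanged.

Profile I fills at most $L+2$ schools. Profile II fills each safety school with probability $1-e^{-\epsilon}-o(1)$.

**Part (b).** For each safety school $h$, also add a type of prior $\epsilon/n$ that values $h$ at $1$ and has tiny distinct values for $L-1$ new common schools. Both profiles remain equilibria, by the same comparisons.

School $h$ goes to its new type with probability $1-e^{-\epsilon}+o(1)$ in profile I, and $(1-e^{-2\epsilon})/2+o(1)$ in profile II. The difference is $(1-e^{-\epsilon})^2/2+o(1)$. All other matches contribute $O(1)$ to welfare, so welfare differs by $\Omega(n)$.

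**Strictness.** In these profiles every type submits $L$ entries of distinct values, and every initial segment of its list equals $G$ with positive probability. Shortening or reordering the list is therefore strictly worse. The equilibria are thus strict, and they persist when zero valuations are replaced by sufficiently small positive ones. $\square$

### C.2 Proof of Theorem 2(a)

Define the *depth* of school $k$ at number $r$ as $\ln(1/\alpha_{rk})$. Depth is nondecreasing in $r$, and it stays below $1$ outside $F$. For $D\ge1$, let $\mu(D,r)$ be the mass of hidden lists containing a school whose depth at $r$ is at most $D$. A student matched outside $F$ lists a school outside $F$, so
$$\mathrm{MN}^{\mathrm H}\le2M+\mu(1,n). \tag{2}$$

**Step 1: A recursive inequality.** Let $\mathcal C$ be a family of hidden equilibrium lists that omits mass at most $\nu$. Define
$$w_k=\ln(2L)+\max_{S\in\mathcal C,\ k\notin S}\ln\frac1{\sigma(S,k)},$$
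where an empty maximum is $0$. Let $W(D,r)$ be the sum of $w_k$ over those $k\in F$ whose depth at $r$ is at most $D+w_k$. With $s=r/n$ and $r'=\lceil r/2\rceil$, we claim that
$$s\,\mu(D,r)\le\nu+40DM+14\,W(D,r'). \tag{3}$$

Consider the types that play a list in $\mathcal C$ containing a school of depth at most $D$ at $r$. They have mass at least $\mu(D,r)-\nu$. The first such school on the list has all its predecessors in $F$. By Lemma 2, at every revealed number in $[r',r]$ these types list some $k$ of current depth at most $D+w_k$.

There are at least $r/2$ such numbers. Apply Lemma 1 with $A_k=D+w_k$ for the schools counted in $W(D,r')$, and with $A_k=0$ for the others. This gives
$$\tfrac s2\big(\mu(D,r)-\nu\big)\le6M+14DM+7W(D,r'),$$
and (3) follows.

**Step 2: The bound $O(L^2\log n)$.** There are at most $2n^L$ lists. Let $\mathcal C$ consist of those with mass at least $n^{-L}$, so that $\nu\le2$.

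For $S\in\mathcal C$, the student may be preceded by exactly $|S^\circ|$ students, all submitting $S$. Hence
$$\sigma(S,k)\ge n^{-1}n^{-(L+1)(L-1)}=n^{-L^2}.$$
Thus $w_k=O(L^2\log n)$. Now (2) and (3) give $\mathrm{MN}^{\mathrm H}=O(L^2\log n)M$.

**Step 3: Bounds on $\sigma$ that do not involve $n$.** Put $\beta=4L\,2^{L/2}$, and note that $\beta\ge2L^2$.

**Lemma 5.** *Suppose $n\ge\beta$. There is a family $\mathcal C$ with $\nu\le2\beta L^2M$ such that, for all $S\in\mathcal C$ and $k\notin S$:*

*(i) if $\lambda_k\le n/2$, then $\ln(1/\sigma(S,k))\le\ln(2\beta)+4L^2\lambda_k/\beta$;*

*(ii) if $\lambda_k\ge\max\{\beta,2^L\}$, then $\ln(1/\sigma(S,k))\le2^{L-1}\ln(12\lambda_k)$.*

*Proof.* Say that a list $S$ *serves* $(j,i)$ if $j$ is the $i$th entry of $S^\circ$. Start with all hidden equilibrium lists. Whenever the remaining lists that serve some $(j,i)$ and avoid some school $k$ have mass in $(0,\beta)$, delete them.

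After such a deletion, every remaining list serving $(j,i)$ contains both $j$ and $k$. So each pair $(j,i)$ causes at most $L$ deletions. There are at most $L|F|$ pairs, so the deleted mass is at most $2\beta L^2M$. Let $\mathcal C$ be the family that remains.

Fix $k$, and let $\mathcal C_k$ be the lists in $\mathcal C$ that avoid $k$. Call a pair *served* if some list in $\mathcal C_k$ serves it. The lists in $\mathcal C_k$ that serve it then have mass at least $\beta$. Their earlier entries, with their positions, are again served pairs.

*(i)* Divide the students into consecutive groups of size $\tau=\lceil Ln/\beta\rceil$. We have $L\tau\le2L^2n/\beta\le n$. Let $E$ be the event that nobody in the first $L$ groups lists $k$. Then
$$\mathbb P(E)\ge\exp(-4L^2\lambda_k/\beta).$$
Given $E$, the lists remain independent, and no list in $\mathcal C_k$ becomes less likely.

Let $u_i$ be the largest conditional probability, over served pairs $(j,i)$, that $j$ is unfilled after $i$ groups. With probability at least $1-e^{-L}$, group $i$ contains a list in $\mathcal C_k$ serving $(j,i)$. The first such list is independent of the earlier groups. If its earlier entries are already filled, then $j$ is filled after its turn. Therefore
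$$u_i\le e^{-L}+\sum_{l<i}u_l,$$
which gives $u_i\le2^{i-1}e^{-L}$ and $\sum_{i<L}u_i\le1/2$.

So, given $E$, a student in group $L$ finds $S^\circ$ filled and $k$ available with probability at least $1/2$. She is in that group with probability $\tau/n\ge1/\beta$. This proves (i).

*(ii)* If $S^\circ$ is empty, use (F3). Otherwise $x=(\lambda_k+\beta)/n$ is at most $1$. Use groups of size $\tau=\lfloor1/x\rfloor\ge1/(2x)$. There are at least $2^L$ full groups.

Call a group *good* for a served pair if nobody in it lists $k$, and somebody in it submits a list in $\mathcal C_k$ serving the pair. This has probability at least
$$(1-\lambda_k/n)^\tau-(1-x)^\tau\ \ge\ \frac{\tau\beta}{n}(1-x)^{\tau-1}\ \ge\ \frac{\beta}{2e(\lambda_k+\beta)}\ \ge\ p:=\frac1{12\lambda_k}.$$

We claim that, for a served pair $(j,i)$, a run of $2^{i-1}$ groups fills $j$ and contains no list with $k$, with probability at least $p^{2^{i-1}}$. Expose the last group first. If it is good, choose a serving list in it. For each $l<i$, allot $2^{l-1}$ of the earlier groups to the $l$th entry of that list. Induction, independence and (F1) prove the claim.

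Consequently the first $2^{|S^\circ|}-1$ groups fill $S^\circ$ and contain no list with $k$, with probability at least $p^{2^{L-1}-1}$. The student falls in the next group, ahead of anyone in it who lists $k$, with probability at least $(\tau/n)(1-x)^{\tau-1}\ge p$. This proves (ii). $\square$

**Step 4: Solving the recursion.** Put $D_0=c_0L2^L$ and $\Lambda=D_0^4$, where $c_0$ is a large absolute constant. If $n<2\Lambda$, then Step 2 already gives the ratio $O(L^3)$. So assume $n\ge2\Lambda$, and use the family from Lemma 5.

For large $c_0$ we have $\nu\le D_0M$, and
$$w_k\le D_0u^{1/4}\quad\text{whenever }u\ge1\text{ and }\lambda_k\le2u\Lambda. \tag{4}$$
To check (4), use Lemma 5(i) when $\lambda_k\le\max\{\beta,2^L\}$, and Lemma 5(ii) otherwise.

Let $C^*$ be the least number such that
$$\mu(D,r)\le C^*DM(n/r)^2\quad\text{for all }D\ge D_0\text{ and }r\in[n].$$
It is finite because $\mu\le n$.

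Fix $D\ge D_0$ and $r$. For $u\ge1$, consider the schools counted in $W(D,r')$ that have $u\Lambda<\lambda_k\le2u\Lambda$. By (4), their depth at $r'$ is at most $2Du^{1/4}$. Each list contains at most $L$ of them, so their total $\lambda_k$ is at most
$$L\,\mu(2Du^{1/4},r')\le8LC^*Du^{1/4}M/s^2.$$
Dividing by $u\Lambda$ bounds their number, and (4) bounds each $w_k$. Summing over $u=u_0,2u_0,4u_0,\dots$ shows that, for $u_0\ge1$, the schools with $\lambda_k>u_0\Lambda$ contribute at most
$$\frac{28\,LC^*DD_0M}{s^2\Lambda\sqrt{u_0}} \tag{5}$$
to $W(D,r')$. The other schools contribute at most $2MD_0u_0^{1/4}$.

Take $u_0=s^{-2}$, substitute in (3), and multiply by $s/(DM)$. This gives
$$\frac{s^2\mu(D,r)}{DM}\le1+40+28+\frac{392\,LD_0}{\Lambda}\,C^*\le69+\frac{C^*}2.$$
Taking the supremum over $D$ and $r$ yields $C^*\le138$.

**Step 5: Conclusion.** Apply (3) with $D=1$ and $r=n$. By (5), with $D=D_0$ and $u_0=1$, the schools with $\lambda_k>\Lambda$ contribute $O(M)$ to $W(1,r')$.

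The remaining schools counted in $W(1,r')$ have depth at most $2D_0$ at $r'$. Their total $\lambda_k$ is therefore at most $8LC^*D_0M$. By Lemma 5(i), they contribute at most
$$2M\ln(4L\beta)+\frac{4L^2}{\beta}\cdot8LC^*D_0M=O(L^32^{L/2})M.$$
Also $\nu\le2\beta L^2M=O(L^32^{L/2})M$. Inequality (2) completes the proof. $\square$

### C.3 Proof of Theorem 2(b)

For bounded $L$, take one type that values all schools equally. Then $\mathrm{MR}=\mathrm{SW}$, and $\mathrm{SW}\ge1/2$ by Appendix C.5. So the ratio is at least $1/2$.

For large $L$, put
$$d=L-1,\qquad K=\lfloor2^{d/2}/4\rfloor,\qquad D=K^2,$$
and assume $K\ge8d$. Let $N$ be the largest multiple of $K$ with $(K+14D)N\le n$. All $o(1)$ terms refer to $n\to\infty$ with $L$ fixed.

**The economy.** There are $d$ layers $X_1,\dots,X_d$ of $N$ schools each, $d$ decoy schools, and $N/K$ long shots. Each long shot has its own $14K$ fallback schools and $D$ safety schools. The types are as follows.

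- For each fallback $y$ of a long shot $k$, there is an *A-type* of mass $D$. Its dominant schools are the decoys. It values $k$ at $1$ and $y$ at $e^{-D}$.
- For each safety $h$ of a long shot $k$, and each tuple $x\in X_1\times\dots\times X_d$, there is a *B-type* of mass $N^{-d}$. Its dominant schools are $x_1,\dots,x_d$. It values $k$ at $1$ and $h$ at $e^{-5D}$.

Each long shot has A-mass $14KD$ and B-mass $D$, and the total B-mass is $KN$. Any leftover mass goes to a type that accepts one extra school. More than $L$ schools remain unused.

By Lemma 3, each A- or B-student has one free slot, apart from the first $d-1$ revealed numbers. She uses it for a school $j$ that maximizes
$$v_j\,\mathbb P(j\text{ available, all her dominant schools filled}).$$
Under both policies, the decoys are filled by number $\sqrt n$ with probability $1-o(1)$, and the layers evolve according to the B-students' tuples alone. We need two estimates on the layers.

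**Tuples are rarely filled early.** Let $r_0=\lfloor n/(2K)\rfloor$ and $b_i=2^{-2^{i-1}}$. In expectation, at most $N/2$ B-students precede $r_0$.

As long as the filled fraction of each layer $l<i$ is at most $b_l+o(1)$, a B-student reaches layer $i$ with probability at most $\prod_{l<i}b_l+o(1)=2b_i+o(1)$. By induction and binomial concentration, the filled fraction of layer $i$ at $r_0$ is at most $b_i+o(1)$, with probability $1-o(1)$. By symmetry, every tuple $x$ satisfies
$$\mathbb P(x\subseteq G_{r_0})\le2^{-(2^d-1)}+o(1)\le e^{-7D}+o(1). \tag{6}$$

**Tuples are usually filled late.** Condition on the absence of all B-students attached to a given set of at most $D$ safeties. We may also condition on no A-student listing a given long shot. Students remain independent. Each is a B-student with probability at least $KN/(2n)$, and her tuple is uniform.

Let $u_r$ be the conditional probability that $x\not\subseteq G_r$. It does not depend on $x$, and it is nonincreasing in $r$. It is also the probability that a B-student at $r$ takes a layer school. Only $dN$ layer schools exist, so $r\,u_r\,KN/(2n)\le dN$. Thus
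$$\mathbb P(x\subseteq G_r\mid\text{conditioning})\ge1/2\quad\text{for }r\ge4dn/K. \tag{7}$$

**Hidden lottery.** By (F3), listing $k$ gives an A-student at least $1/(1+15KD)-o(1)>e^{-D}$. So all A-students list their long shot. It is then available at $r_0$ with probability at most $e^{-7D}+o(1)$. Together with (6), this shows that listing $k$ gives a B-student at most $e^{-7D}+o(1)$.

With probability $e^{-1}-o(1)$, no other student accepts her safety $h$. Since $4d/K\le1/2$, inequality (7) gives
$$\mathbb P(h\notin G,\ x\subseteq G)\ge\frac1{4e}-o(1)>\frac1{12}.$$
As $e^{-5D}/12>e^{-7D}$, every B-student lists her safety. Hence $\mathrm{MN}^{\mathrm H}\ge KN/12$.

**Revealed lottery.** Fix a long shot $k$. Let $Q_r$ be the expected number of A-students before $r$ who list $k$.

If $Q_r\ge3D$, then $r=\Omega(n)$ and $\alpha_{rk}\le e^{-3D}+o(1)$. A fallback is available with probability at least $e^{-D}-o(1)$, so listing it gives at least $e^{-2D}-o(1)$. Thus no A-student at such a number lists $k$. It follows that $Q_{n+1}\le3D+o(1)$.

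With probability at least $e^{-4D}-o(1)$, no A-student lists $k$ and no B-student attached to $k$ appears. By (7), at every $r\ge4dn/K$, listing $k$ gives a B-student at least
$$e^{-4D}/2-o(1)>e^{-5D}.$$
She therefore does not list her safety. In expectation, at most $4dN$ B-students come earlier. Counting all the other acceptable schools as filled gives $\mathrm{MN}^{\mathrm R}\le(5d+16)N$.

The ratio is at least $K/(12(5d+16))=\Omega(2^{L/2}/L)$. $\square$

### C.4 Proof of Proposition 1

A matching has at most $|F|\le2M$ pairs inside $F$. It remains to count the students who accept some school $h\notin F$.

In expectation, at most $4M$ of them submit a list that matches them with probability at least $1/4$. For any of the others, $h$ is available while her whole list is filled with probability at least $1/4$. Her list is nonempty, and replacing an entry $k$ by $h$ is not profitable. Hence $v_{tk}\alpha_{rk}\ge v_{th}/4$, and so $\alpha_{rk}\ge1/(4V)$.

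Lemma 1 with $A_k=\ln(4V)$ bounds the expected number of these students by $6M+14M\ln(4V)$. Adding the three terms proves the claim. $\square$

### C.5 Proof of Theorem 3

#### Part (a)

Let $u_t$ be the equilibrium utility of type $t$ before she learns her block, so that $\mathrm{SW}=n\sum_tp_tu_t$. Put $\bar\alpha_j=\frac1n\sum_r\alpha_{rj}$.

Listing $j$ alone shows that $u_t\ge v_{tj}\bar\alpha_j$. Averaging over $j$ gives $u_t\ge\frac1n\sum_jv_{tj}\alpha_{n+1,j}$. She can also imitate a random student of her block, dropping unacceptable entries. This gives $u_t\ge\frac1n\sum_jv_{tj}(1-\alpha_{n+1,j})$. Adding the two bounds yields $u_t\ge1/(2n)$, and so $\mathrm{SW}\ge1/2$.

Let $J=\{j:\bar\alpha_j<n^{-1/2}\}$. At least $|J|-r+1$ schools of $J$ are available to student $r$. Hence $\sum_{j\in J}\bar\alpha_j\ge|J|^2/(2n)$, which gives $|J|\le2\sqrt n$. Outside $J$ we have $v_{tj}\le\sqrt n\,u_t$. The expected optimal welfare is therefore at most
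$$2\sqrt n+\sqrt n\,\mathrm{SW}\le5\sqrt n\,\mathrm{SW}.$$

#### A base economy for parts (b) and (c)

Take $L$ decoy schools $z_1,\dots,z_L$, together with $m$ rare schools and a set $X$ of non-decoy schools. There are three kinds of types.

- The *loyal* type values $z_i$ at $L+1-i$ and accepts nothing else. It receives all prior not assigned elsewhere, which will be at least $1/3$.
- For each $x\in X$, a *flexible* type has the same values for the decoys and value $n^{-2}$ for $x$. These types share prior $1/3$ equally.
- For each rare school, a *rare* type of prior $1/n$ accepts only that school.

Loyal and flexible students contribute $O(1)$ to welfare. Rare students contribute $\sum_{j\text{ rare}}\bar\alpha_j$. Loyal students always take the best available decoy, which has two consequences.

**(B1)** *Under the hidden lottery, flexible students list only decoys.* The set $G$ equals $\{z_1,\dots,z_{i-1}\}$ with probability at least $3^{-L}/n$. Omitting $z_i$ loses at least this much, while listing $x$ gains at most $n^{-2}$.

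**(B2)** *Under the revealed lottery, a flexible student at $r\ge r_1:=\lceil\ln^2n\rceil$ lists $x$ whenever $\alpha_{rx}\ge1/n$.* This holds because the students before $r_1$ fill all decoys, except with probability $n^{-\omega(1)}$.

#### Part (b)

Let $m=\lfloor\sqrt n\rfloor$, and let $X$ be the set of rare schools. By (B1), $\mathrm{SW}^{\mathrm H}\ge(1-1/e)m$. By (B2), for $r\ge r_1$ the revealed lottery has
$$\alpha_{rx}\le\Big(1-\frac1{3m}\Big)^{r-r_1}+\frac2n.$$
Thus $\bar\alpha_x=O(m/n)$ and $\mathrm{SW}^{\mathrm R}=O(1)$. Part (a) gives the matching upper bound.

#### Part (c)

Let $m=\lfloor n^\theta\rfloor$. Let $X$ consist of $d+1$ layers $X_1,\dots,X_{d+1}$ of $\lfloor n/(2L)\rfloor$ schools each, disjoint from the rare schools. Put
$$\rho=m^2/n,\qquad\delta=m^{-d}/\ln n.$$

For each rare school $j$ and each tuple $(x_1,\dots,x_{d+1})\in\prod_iX_i$, add a *cautious* type. These types share prior $\rho$ equally. Their values are
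$$1\text{ for }z_1,\qquad w(1+\delta)\text{ for }j,\qquad w(1+2^{-i}\delta)\text{ for }x_i.$$
For $L\ge3$, choose $w<1/n$ so small that $z_1$ is dominant. For $L=2$, put $w=m^2\ln^2n/n$.

Cautious students contribute at most $1+2wm^2=O(1)$ to welfare. For $L=2$, this uses $\theta<1/4$. It therefore suffices to show that each rare school has $\bar\alpha_j=O(1/m)$ under the hidden lottery, and $\bar\alpha_j=\Omega(1)$ under the revealed lottery.

**Hidden lottery.** By (B1), only cautious students fill the layers. For $i\le d$, a cautious student takes $x_i$ only if at most one of $x_1,\dots,x_{i-1}$ is available. For $L\ge3$ this follows from (F2), since her list omits just one acceptable school. For $L=2$ it is trivial.

Put $b_i=\max\{\rho^{f_i},1/n\}$, and let $\tilde O$ hide powers of $\ln n$. We claim that, with probability $1-n^{-\omega(1)}$, the final filled fraction of each layer $i\le d$ is $\tilde O(b_i)$.

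Argue by induction on $i$. As long as the bounds hold in the earlier layers, the next student takes a school in layer $i$ with conditional probability
$$\rho\cdot\tilde O\Big(\prod_{l\le i-2}b_l\Big)=\tilde O(b_i).$$
Here we used that the $b_l$ are nonincreasing and that $1+f_1+\dots+f_{i-2}=f_i$. Since $nb_i\ge1$, binomial domination and a Chernoff bound prove the claim.

Averaged over tuples, the probability that $x_1,\dots,x_d$ all become filled is therefore $\tilde O(\prod_{i\le d}b_i)$. By (1) and $\theta<\theta_L$, this is $O(n^{-(d+1)\theta-\gamma})$ for some $\gamma>0$. By Markov's inequality, at least half of the tuples are *secure*, meaning that this probability is at most $\delta/(10m)$.

Suppose a rare school $j$ has $\alpha_j^{\mathrm H}>1/m$. Consider a cautious type attached to $j$ with a secure tuple. Loyal students ensure that $\alpha_{z_1}^{\mathrm H}\le3/n$.

- If $L\ge3$, let $T=\{z_1,x_1,\dots,x_d\}$. A list omitting $j$ gives at most $U(T)+w\delta/(5m)$. The list $T\cup\{j\}$ gives at least $U(T)+\frac{w\delta}2\big(\frac1m-\frac3n\big)$.
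- If $L=2$, a list omitting $j$ gives at most $U(\{x_1\})+3/n+w\delta/(5m)$. The list $(j,x_1)$ gives at least $U(\{x_1\})+w\delta/(2m)$, and $w\delta/m=(\ln n)/n$.

In both cases she lists $j$, and she takes it whenever it is available and $z_1$ is filled. Such types have total prior at least $m/(2n)$, so $n\alpha_j^{\mathrm H}\le3+2n/m$. Every rare school thus has $\alpha_j^{\mathrm H}\le3/m$, and $\mathrm{SW}^{\mathrm H}=O(1)$.

**Revealed lottery.** Each $x\in X$ is acceptable to a fraction $\Theta(1/n)$ of the students. For a small constant $\epsilon>0$, we therefore have $\alpha_{rx}\ge1/2$ whenever $r\le\epsilon n$. By (B2), flexible students with numbers in $[r_1,\epsilon n]$ list their layer school.

Fix a rare school $j$. Let $q_r\le(m+1)/n$ be the probability that student $r$ lists $j$, and put $Q_r=\sum_{r_1\le\ell<r}q_\ell$.

*Claim. If $r\le\epsilon n$ and $Q_r\ge1$, then no cautious student at $r$ lists $j$.*

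Fix her tuple. Filling all of it takes $d+1$ distinct students, so
$$\mathbb P(x_1,\dots,x_{d+1}\in G_r)=O\big((r/n)^{d+1}\big). \tag{8}$$

The condition $Q_r\ge1$ forces $r-r_1\ge n/(m+1)$. Split $[r_1,r)$ into residue classes modulo $d+1$. One class carries at least a $1/(d+1)$ share of $Q_r$, so with probability $\Omega(1)$ it contains a student who lists $j$. Assign the other classes to any $d$ of the schools $x_i$. Each class contains a flexible student of its assigned school with probability $\Omega(r/n)$.

These events are independent of each other, and of the event that the decoys fill before $r_1$. Hence, for any $d$ of the schools $x_i$,
$$\mathbb P(z_1,\ j\text{ and these }d\text{ schools all lie in }G_r)=\Omega\big((r/n)^d\big). \tag{9}$$
The constants in (8) and (9) do not depend on $\epsilon$.

A best response containing $j$ contains at most $d$ of the $x_i$. For $L\ge3$, this is because it also contains $z_1$. By (9), its expected payoff on the event $z_1\in G_r$ is at most
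$$w(1+\delta)\Big(\mathbb P(z_1\in G_r)-\Omega\big((r/n)^d\big)\Big).$$
Compare the list of all $d+1$ schools $x_i$, preceded by $z_1$ when $L\ge3$. By (8), its expected payoff on the same event is at least
$$w\Big(\mathbb P(z_1\in G_r)-O\big((r/n)^{d+1}\big)\Big).$$
On the complementary event, the two payoffs agree when $L\ge3$. When $L=2$, they differ by $n^{-\omega(1)}$ in expectation. We have $\delta=o((r/n)^d)$ and $r/n\le\epsilon$, so the second list is strictly better once $\epsilon$ is small. This proves the claim.

Once $Q_r$ reaches $1$, only rare students list $j$ until number $\epsilon n$. Hence
$$\sum_{r\le\epsilon n}q_r\le1+\epsilon+o(1),$$
and $\alpha_{rj}\ge\prod_{\ell<r}(1-q_\ell)\ge e^{-3}$ for all $r\le\epsilon n$. Thus $\bar\alpha_j=\Omega(1)$ for every rare school, and $\mathrm{SW}^{\mathrm R}=\Omega(m)=\Omega(n^\theta)$. $\square$
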